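\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\clN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{A Finite de Finetti Theorem for Stationary,\\
Conditionally Identically Distributed Binary Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite de Finetti theorem is proved without assuming exchangeability. If a binary vector of length $n$ is stationary and conditionally identically distributed, then the law of its first $k$ coordinates is within $67k(k-1)/[n(n-k+1)]$, in relative entropy, of a mixture of product distributions. For $k\leq n/2$ this is the rate $k^2/n^2$, which is optimal even for exchangeable vectors. The exact constant is found when $k=o(n)$ and the predictive probabilities lie in $[\delta,1-\delta]$, with $\delta\leq1/3$ and $k\delta\to\infty$: The worst-case error is then asymptotic to $\pi^2k^2/(4n^2)$. The upper bounds are proved by information-theoretic arguments.
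\end{abstract}

\section{Introduction}

Write $X_i^j$ for the block $(X_i,\ldots,X_j)$. A random vector $X_1^n$ is {\em stationary} if $X_1^{n-1}$ and $X_2^n$ have the same law. It is {\em conditionally identically distributed} (c.i.d.)~\cite{BPR} if, for all $0\leq m<l\leq n$, the vectors $(X_1^m,X_l)$ and $(X_1^m,X_{m+1})$ have the same law; that is, given the past, all future observations are predicted alike. Exchangeable vectors have both properties. Kallenberg~\cite[Proposition~2.1]{kallenberg} showed that the converse holds for infinite sequences. By de Finetti's theorem~\cite{definetti}, an infinite, stationary, c.i.d.\ binary sequence is therefore a mixture of independent and identically distributed (i.i.d.) sequences.

For finite vectors the two properties are much weaker than exchangeability. Code the symbols as $\pm1$ and consider the moments $\EE\prod_{j\in S}X_j$ for nonempty sets $S$. Exchangeability says that they depend only on $|S|$, and so does Ryll-Nardzewski's condition~\cite{ryll} that subsequences of equal length have equal laws. Stationarity and the c.i.d.\ property say that they depend only on $S\setminus\{\max S\}$, up to translation. So the exchangeable laws form a polytope of dimension $n$, and the stationary c.i.d.\ laws one of dimension $2^{n-2}+1$.

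The exchangeable case is well understood. Let $Q_k$ be the probability mass function of $X_1^k$, let $P_p$ be the Bernoulli$(p)$ law, and put $M_{k,\mu}=\int P_p^k\,d\mu(p)$ for a probability measure $\mu$ on $[0,1]$. Relative entropy is denoted by $D(P\|Q)$, and logarithms are natural. Diaconis and Freedman~\cite{DF} showed that, for exchangeable binary vectors, $Q_k$ is within $O(k/n)$ of some $M_{k,\mu}$ in total variation, and that this rate is optimal. Gavalakis and Kontoyiannis~\cite{GK} gave an information-theoretic proof that a single $\mu$ satisfies, for all $k$,
\begin{equation}\label{eq:GK}
D(Q_k\|M_{k,\mu})\leq\frac{5k^2\log n}{n-k}.
\end{equation}
Two further information-theoretic proofs followed~\cite{GK2,BGK}, the second of which removed the logarithm. The optimal rate was reached by Johnson, Gavalakis and Kontoyiannis~\cite{JGK}, who used Stam's comparison~\cite{stam} of sampling with and without replacement to obtain,
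\begin{equation}\label{eq:stam}
D(Q_k\|M_{k,\mu})\leq\frac{k(k-1)}{2(n-1)(n-k+1)}.
\end{equation}
The proofs of \eqref{eq:GK} and \eqref{eq:stam} both use the fact that an exchangeable vector is uniformly distributed given its number of 1s. This fails for stationary c.i.d.\ vectors.

This paper shows that the optimal rate nevertheless holds in the larger class, and it identifies what the weaker assumption costs.

\medskip
\noindent
{\bf Theorem 1.}
{\em Let $n\geq2$. For every stationary, c.i.d.\ binary vector $X_1^n$ there is a probability measure $\mu$ on $[0,1]$ such that, for all $1\leq k\leq n$:}
\begin{equation}\label{eq:main}
D(Q_k\|M_{k,\mu})\leq\frac{67\,k(k-1)}{n(n-k+1)}.
\end{equation}

For the second result, let $\clD_\delta(n,k)$ be the supremum of $\inf_\mu D(Q_k\|M_{k,\mu})$ over all stationary, c.i.d.\ binary vectors $X_1^n$ whose predictive probabilities,
$$p_m:=\PP(X_{m+1}=1|X_1^m),\qquad 0\leq m<n,$$
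lie in $[\delta,1-\delta]$ almost surely.

\medskip
\noindent
{\bf Theorem 2.}
{\em Let $k=k_n$ and $\delta=\delta_n\leq1/3$ satisfy $k/n\to0$ and $k\delta\to\infty$ as $n\to\infty$. Then,
\begin{equation}\label{eq:sharp}
\clD_\delta(n,k)=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{k^2}{n^2}.
\end{equation}
The lower bound remains true if $M_{k,\mu}$ is replaced by an arbitrary exchangeable law on $\{0,1\}^k$.}

\medskip

Theorem~1 assumes less than \eqref{eq:GK}, and its bound is smaller by a factor of order $n\log n$. Through Pinsker's inequality it extends the total variation rate $O(k/n)$ to stationary c.i.d.\ vectors. Its proof is information-theoretic and uses no sampling bound; as discussed in~\cite{BGK}, the earlier proofs of this kind fall short of the rate $k^2/n^2$.

For exchangeable vectors \eqref{eq:stam} has the better constant, and Theorem~2 shows that some loss is unavoidable. When $k\to\infty$ and $k=o(n)$, the constant in \eqref{eq:stam} is $1/2$, and it improves to $1/4$ if the proportion of 1s is bounded away from 0 and~1~\cite{HM,JGK}. So \eqref{eq:stam} is false for stationary c.i.d.\ vectors, by a factor of at least $\pi^2/2$. We do not know whether \eqref{eq:sharp} holds with $\delta=0$; see the remarks at the end.

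The proofs borrow several ideas. Conditioning on a block of suitable length, and using the law of the predictive probability as mixing measure, is the method of Berta, Gavalakis and Kontoyiannis~\cite{BGK}, who trace it to Brand\~ao and Harrow~\cite{BH}. The weights in Section~3 come from the density of least Fisher information on an interval, familiar from minimax estimation~\cite{bickel}. Signed mixing measures, which appear in Section~4, are a known device for finite exchangeable vectors~\cite{KS}. Finite de Finetti theorems for other alphabets and other divergences, all under permutation invariance, can be found in~\cite{GJK,HNW,YBD}.

\section{Proof of the finite de Finetti bound}

We begin with some notation. Let $X_1^n$ be stationary and c.i.d. Write $h$ for the binary entropy function, $d(p\|q)=D(P_p\|P_q)$, $\nu_m$ for the law of $p_m$, and,
$$H_m=H(X_{m+1}|X_1^m)=\EE h(p_m),\qquad 0\leq m<n.$$
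Given $X_1^m$, every later coordinate has law $P_{p_m}$. Hence $\{p_m\}$ is a martingale, and
\begin{equation}\label{eq:mart}
H_s-H_m=\EE\, d(p_m\|p_s)\geq0,\qquad s\leq m.
\end{equation}
For $m+k\leq n$, let $D_{m,k}$ be the expected relative entropy between the conditional law of $X_{m+1}^{m+k}$ given $X_1^m$ and $P_{p_m}^k$. By stationarity, joint convexity and the chain rule,
\begin{equation}\label{eq:cond}
D(Q_k\|M_{k,\nu_m})\leq D_{m,k}=\sum_{j=0}^{k-1}(H_m-H_{m+j}).
\end{equation}

For $x\in\{0,1\}^a$, let $\bar x$ be its proportion of 1s, and put,
$$G(p,x)=a\,d(\bar x\|p)=-\log P_p^a(x)-a\,h(\bar x)\geq0.$$
Let $E_a$ be the mean of $a\,h(\bar x)$ under $Q_a$. By stationarity, for $m+a\leq n$,
\begin{equation}\label{eq:EG}
\EE\, G(p_m,X_{m+1}^{m+a})=aH_m-E_a.
\end{equation}

Two known inequalities will be used. The first is the Donsker--Varadhan bound,
\begin{equation}\label{eq:DV}
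\EE_P\,\phi\leq D(P\|Q)+\log\EE_Q\,e^{\phi}.
\end{equation}
The second is a special case of a theorem of Agrawal~\cite[Theorem~I.3]{agrawal}: For all $a\geq1$ and $p\in[0,1]$, if $x$ has law $P_p^a$, then,
\begin{equation}\label{eq:agr}
\EE\, e^{G(p,x)/2}\leq2.
\end{equation}

The trivial bound on the total decrease of $H_m$ is $\log2$, and it leads to the rate $k^2/n$. The next lemma shows that, away from the two ends, the decrease is only of order $1/n$.

\medskip
\noindent
{\bf Lemma 1.}
Let $\kappa=6\log2$. For all integers $1\leq a\leq n/3$ and $1\leq s\leq n$:
$$H_{3a-1}-H_{n-2a}\leq\frac{3\log2}{2a},\qquad H_{s-1}-H_{n-s}\leq\frac{\kappa}{s}.$$

\noindent
{\sc Proof.}
For $1\leq j<n$, let $J$ be the number of times the symbol $X_{j+1}$ occurs in $X_1^j$. Then $E_{j+1}-E_j=\EE[g(j)-g(J)]$, where $g(0)=0$ and,
$$g(t)=(t+1)\log(t+1)-t\log t=\log(t+1)+t\log(1+1/t).$$
Since $t\log(1+1/t)$ is increasing and $J\leq j$, we have $g(j)-g(J)\geq\log\frac{j+1}{J+1}$. Laplace's rule of succession gives $X_{j+1}$ probability $(J+1)/(j+2)$, and no rule has expected logarithmic loss below $H_j$. Therefore,
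$$H_j\leq\EE\log\frac{j+2}{J+1}\leq E_{j+1}-E_j+\frac1{j+1}.$$
Sum this over $a\leq j<2a$. As $H_j\geq H_{2a}$ in this range, and $E_{2a}\leq2aH_{n-2a}$ by \eqref{eq:EG},
$$aH_{2a}+E_a\leq2aH_{n-2a}+\log2.$$
Next apply \eqref{eq:DV} conditionally on $X_1^{2a}$, to the law of $X_{2a+1}^{3a}$, with $Q=P^a_{p_{2a}}$ and $\phi=G(p_{2a},\cdot)/2$. By \eqref{eq:cond}, \eqref{eq:EG} and \eqref{eq:agr},
$$aH_{2a}-E_a\leq2D_{2a,a}+2\log2\leq2a(H_{2a}-H_{3a-1})+2\log2.$$
Adding the last two displays gives the first claim.

The second claim is trivial for $s\leq6$, because $0\leq H_m\leq\log2$. For $s>6$ it follows from the first on taking $a=\lfloor s/3\rfloor\geq s/4$.
\qed

\noindent
{\sc Proof of Theorem 1.}
Let $S=\lceil n/4\rceil$. For $1\leq s\leq S$, let $\mu_s$ be the average of $\nu_{s-1},\ldots,\nu_{2s-2}$. Suppose that $k\leq n-3s+3$ and $j<k$. Every index in $\sum_{m=s-1}^{2s-2}(H_m-H_{m+j})$ then lies between $s-1$ and $n-s$, and each increment $H_l-H_{l+1}$ is counted at most $\min\{j,s\}$ times. So \eqref{eq:cond}, convexity and Lemma~1 give,
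\begin{equation}\label{eq:scale}
D(Q_k\|M_{k,\mu_s})\leq\kappa\min\Big\{\frac{k(k-1)}{2s^2},\frac{k-1}{s}\Big\}.
\end{equation}

Define $\mu$ as the mixture of $\mu_1,\ldots,\mu_S$ with weights proportional to $s^3$. It does not depend on $k$. Put $S'=\lfloor(n-k+3)/3\rfloor\geq1$. If $S'\geq S$, then \eqref{eq:scale} holds for every $s\leq S$, and,
$$D(Q_k\|M_{k,\mu})\leq\frac{\kappa k(k-1)}{2}\cdot\frac{\sum_{s\leq S}s}{\sum_{s\leq S}s^3}=\frac{\kappa k(k-1)}{S(S+1)}\leq\frac{16\kappa k(k-1)}{n^2}.$$

If $S'<S$, write $u=k-1$. Then $(n-u)/3\leq S'<n/4$, so $u>n/4$. The components with $s\leq S'$ have total weight at least $(S'/S)^4$. Discarding the others and using the second bound in \eqref{eq:scale},
$$D(Q_k\|M_{k,\mu})\leq4\log\frac S{S'}+\kappa u\,\frac{\sum_{s\leq S'}s^2}{\sum_{s\leq S'}s^3}
\leq4\Big(\frac S{S'}-1\Big)+\frac{4\kappa u}{3S'}
\leq\frac{(4u-n)+9+4\kappa u}{n-u}.$$
Since $u>n/4$, we have $4u-n\leq(4u-n)4\kappa u/n$ and $9\leq16\kappa u/n$. The last numerator is therefore at most $16\kappa u(u+1)/n$. As $16\kappa<67$, \eqref{eq:main} holds in both cases.
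\qed

\section{Proof of the upper bound in Theorem 2}

The use of convexity in \eqref{eq:cond} discards a conditional relative entropy. To reach the exact constant we bound this term from below, with a test function whose mean is known from \eqref{eq:EG}. Throughout, $\alpha=k/n\to0$ and $k\delta\to\infty$.

First we record two facts about $G=G(p,x)$ when $x\sim P_p^k$, both uniform in $p\in[\delta,1-\delta]$. By the central limit theorem $2G$ converges in law to $\chi^2_1$, and by \eqref{eq:agr} its moments converge too. Hence,
\begin{equation}\label{eq:var}
\EE(G-\tfrac12)^2\to\tfrac12.
\end{equation}
Also, the mean $\psi(p)=\EE\,G$ satisfies,
\begin{equation}\label{eq:psi}
|\psi''(p)|\leq o(k)\,|h''(p)|.
\end{equation}
To see this, let $f(t)=t\log t$, and note that $\psi(p)=\xi(p)+\xi(1-p)$ with $\xi(p)=\EE f(k\bar x)-f(kp)$. Differentiating the binomial probabilities twice gives $p\,\xi''(p)/k=\EE\,e(J)-1$, where $J$ is binomial$(k-1,p)$, $e(0)=0$, and $e(j)=j[f(j+1)-2f(j)+f(j-1)]$. Since $e(j)\to1$ as $j\to\infty$ and $kp\to\infty$, we get $\xi''(p)=o(k)/p$. This proves \eqref{eq:psi}, because $|h''(p)|=1/p+1/(1-p)$.

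\medskip
\noindent
{\em Step 1: The mixing measure.}
Fix $0<\epsilon<1/4$, let $s=\lceil\epsilon n\rceil$, and take $n$ large enough that $k\leq s/2$. For $m$ in $I=\{s,\ldots,n-s\}$ put,
$$w_m=\frac{\sin^2(\pi m/n)}{\sum_{l\in I}\sin^2(\pi l/n)},\qquad r_m=\pi\cot(\pi m/n),$$
and let $w_m=r_m=0$ for other $m$. Below, the constants in $O(\epsilon)$ and $O(\epsilon^2/n)$ are absolute, while all other error terms may depend on $\epsilon$. By symmetry and a Riemann sum,
\begin{equation}\label{eq:wr}
\sum_m w_mr_m=0,\qquad\sum_m w_mr_m^2=\pi^2+O(\epsilon)+o(1).
\end{equation}
Let $\mu=\sum_m w_m\nu_m$ and $D=D(Q_k\|M_{k,\mu})$.

Put $b_m=n(H_m-H_s)$. By Lemma~1, $|b_m|\leq2\kappa/\epsilon$ for $s\leq m\leq n-s+k$. Let $j<k$. If $m$ and $m-j$ are both in $I$, then $w_m-w_{m-j}=(2j/n)w_mr_m+O(j^2/n^3)$. For the $2j$ values of $m$ with exactly one of them in $I$, both $w_m-w_{m-j}$ and $(2j/n)w_mr_m$ are $O(\epsilon^2/n)$. Hence, by \eqref{eq:cond},
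\begin{equation}\label{eq:parts}
\sum_m w_mD_{m,k}=\frac1n\sum_{j<k}\sum_m(w_m-w_{m-j})b_m=\alpha^2\Big[\sum_m w_mr_mb_m+O(\epsilon)+o(1)\Big].
\end{equation}

\noindent
{\em Step 2: The discarded term.}
Draw $m$ according to $\{w_m\}$, independently of $X_1^n$. Let $\bP$ be the law of $(m,X_1^m,x)$ when $x=X_{m+1}^{m+k}$, and let $\bM$ be its law when $x$ is drawn from $P_{p_m}^k$ instead. The marginals of $x$ are $Q_k$ and $M_{k,\mu}$, and $D(\bP\|\bM)$ is the left side of \eqref{eq:parts}. Define,
$$\phi=\alpha r_m\big(G(p_m,x)-\tfrac12\big),\qquad Y(x)=\EE_\bM(e^\phi|x).$$
By \eqref{eq:EG} and \eqref{eq:wr}, $\EE_\bP\,\phi=\alpha^2\sum_m w_mr_mb_m$. The chain rule, with \eqref{eq:DV} applied conditionally on $x$, gives $D(\bP\|\bM)\geq D+\EE_\bP\,\phi-\EE_\bP\log Y$. The main term of \eqref{eq:parts} cancels, leaving,
$$D\leq\EE_\bP\log Y+\alpha^2[O(\epsilon)+o(1)].$$
Fix an integer $t\geq2$. By \eqref{eq:DV} again, $t\,\EE_\bP\log Y\leq D+\log\EE_\bM Y^t$, so that,
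\begin{equation}\label{eq:Yt}
\Big(1-\frac1t\Big)D\leq\frac1t\big(\EE_\bM Y^t-1\big)+\alpha^2[O(\epsilon)+o(1)].
\end{equation}

\noindent
{\em Step 3: The moments of $Y$.}
All expectations involving $x$ are now under $\bM$. By the binomial theorem,
\begin{equation}\label{eq:binom}
Y^t-1\leq t(Y-1)+2^t\big[(Y-1)^2+|Y-1|^{t+1}\big].
\end{equation}
The $r_m$ are bounded. So by \eqref{eq:agr}, each of $\phi/\alpha$, $(e^\phi-1-\phi)/\alpha^2$ and $(e^\phi-1-\phi-\phi^2/2)/\alpha^3$ is eventually bounded in any given $L^q$, $q<\infty$. In particular, $\EE|Y-1|^{t+1}=o(\alpha^2)$ by Jensen's inequality.

Since $\{p_m\}$ is a martingale in $[\delta,1-\delta]$, \eqref{eq:psi} and Jensen's inequality give, uniformly for $m\in I$,
$$|\EE\psi(p_m)-\EE\psi(p_s)|\leq o(k)(H_s-H_m)=o(\alpha).$$
As $\sum w_mr_m=0$, it follows that $\EE\,\phi=o(\alpha^2)$. Then by \eqref{eq:var} and \eqref{eq:wr},
$$\EE(Y-1)=\tfrac12\EE\,\phi^2+o(\alpha^2)=\alpha^2\Big[\frac{\pi^2}4+O(\epsilon)+o(1)\Big].$$

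It remains to show that $\EE(Y-1)^2=o(\alpha^2)$. For this it suffices that $Z=\EE(\phi/\alpha|x)$ tends to zero in $L^2$, or, since $Z$ is bounded in $L^4$, in $L^1$. We have,
$$\EE|Z|=\sum_m w_mr_m\EE[\Psi(p_m)-\Psi(p_s)],\qquad\Psi(p):=\sum_xP_p^k(x)\big(G(p,x)-\tfrac12\big)\,{\rm sign}\,Z(x).$$
The derivative of $P_p^k(x)(G-\frac12)$ in $p$ is $P_p^k(x)(G-\frac32)\,\partial_p\log P_p^k(x)$. By Cauchy--Schwarz and \eqref{eq:agr}, $|\Psi'(p)|\leq C[k/(p(1-p))]^{1/2}$ for an absolute constant $C$. Integrating, and recalling that relative entropy dominates the squared Hellinger distance,
$$|\Psi(p)-\Psi(q)|\leq2C\sqrt k\,\big|\arcsin\sqrt p-\arcsin\sqrt q\big|\leq C'\sqrt{k\,d(p\|q)}.$$
By \eqref{eq:mart}, $\EE|\Psi(p_m)-\Psi(p_s)|\leq C'\sqrt{\alpha|b_m|}$, which tends to zero uniformly over $I$, as required.

Substituting these estimates into \eqref{eq:binom} and \eqref{eq:Yt} yields $(1-1/t)D\leq\alpha^2[\pi^2/4+O(\epsilon)+o(1)]$, uniformly over the vectors considered. Let $n\to\infty$, and then $t\to\infty$ and $\epsilon\to0$.
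\qed

\section{Proof of the lower bound in Theorem 2}

In this section the symbols are $\pm1$, densities are taken with respect to the uniform law, and $\av{\cdot}$ is the uniform average. We write $i=\sqrt{-1}$ and $\Delta_t$ for the unit mass at $t$.

The idea is to let each product $X_{j-1}X_j$ shift the mean of all later symbols by about $\pm a/n$. This spreads out the law of the mean, and so destroys stationarity. We undo the spreading by adding imaginary Gaussian noise. The outcome is only a signed measure, but for $a<\pi$ its negative part can be covered by an i.i.d.\ mixture of small mass.

Fix $0<a<\pi$. Choose an integer $N\geq3$ and constants $0<\beta<1$ and $0<\sigma<\sigma_1<\sigma_2<\pi/(N+\pi)$ such that $\beta\sigma(N-2)>a$. Then choose $v_0>0$ and $R>0$ with,
$$v_0+\sigma^2\leq\sigma_1^2,\qquad\beta^2\leq1-v_0/\sigma_1^2,\qquad(1+N/\pi)^2+N/R^2\leq\sigma_2^{-2}.$$
Let $\rho$ be the normal law $\clN(0,R^2)$. For $z\in\mathbb C$ and $v_0\leq v\leq\sigma_1^2$, define a complex measure on $\RL$ by,
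$$\gamma_{z,v}(d\omega)=(2\pi v)^{-1/2}\exp\{-(\omega+iz)^2/(2v)\}\,d\omega.$$
It has mass 1 and satisfies $\int i\omega\,\gamma_{z,v}(d\omega)=z$ and $(\partial_v+\frac12\partial_z^2)\gamma_{z,v}=0$. Call a measure {\em admissible} if it is either $\beta\gamma_{z,v}$ with $z$ real, or $\Delta_0-\beta\gamma_{0,v_0}$.

\medskip
\noindent
{\bf Lemma 2.}
Let $t_0=0$, $t_{N+1}=N$, $t_b\in[b-1,b]$ for $1\leq b\leq N$, and $u_0,\ldots,u_N\in\RL$. For $\theta\in\RL$ and $\omega\in\RL^N$, write $\theta_b=\theta+i(\omega_1+\cdots+\omega_b)$ and,
$$\Phi(\theta,\omega)=\exp\sum_{b=0}^N\Big[u_b\theta_b-\tfrac12(t_{b+1}-t_b)\theta_b^2\Big],\qquad\bar\Phi(\omega)=\int\Phi(\theta,\omega)\,d\rho(\theta).$$
Then $|\bar\Phi(\omega)|\leq\bar\Phi(0)e^{|\omega|^2/(2\sigma_2^2)}$, and $\int\bar\Phi\,d\zeta_1\cdots d\zeta_N\geq0$ for all admissible $\zeta_1,\ldots,\zeta_N$.

\medskip
\noindent
{\sc Proof.}
Let $\Omega(t)=\omega_1+\cdots+\omega_b$ for $t\in[t_b,t_{b+1})$. Completing the square in $\theta$ gives $\bar\Phi(\omega)=\bar\Phi(0)\exp\{i\ell(\omega)+A(\omega)/2\}$, where $\ell$ is a real linear form and,
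$$A(\omega)=\int_0^N\Omega^2-\frac1{N+R^{-2}}\Big(\int_0^N\Omega\Big)^2\geq0.$$
Consider the continuous function that vanishes at 0 and has slope $\omega_b$ on $[b-1,b]$. In $L^2[0,N]$ it is within $|\omega|$ of $\Omega$ and, by Wirtinger's inequality, within $(N/\pi)|\omega|$ of a constant. Hence $\int\Omega^2-(\int\Omega)^2/N\leq(1+N/\pi)^2|\omega|^2$. Since $(\int\Omega)^2\leq N^3|\omega|^2$, the choice of $R$ gives $A(\omega)\leq|\omega|^2/\sigma_2^2$. This proves the first claim.

Now let $z\in\RL^N$, and let $g$ have independent $\clN(0,v_b)$ coordinates, with $v_b\in[v_0,\sigma_1^2]$. The function $\bar\Phi$ is entire, and shifting contours,
$$\int\bar\Phi\,\prod_bd\gamma_{z_b,v_b}=\EE\,\bar\Phi(g-iz)=\bar\Phi(0)\,e^{\ell(z)-A(z)/2}\,\EE\,e^{i\ell'(g)+A(g)/2},$$
for a real linear form $\ell'$. Because $v_b<\sigma_2^2$, the last expectation is a value of the Fourier transform of a centred Gaussian function, so it is positive.

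The integrand $\bar\Phi(g-iz)$ is bounded in modulus by $\bar\Phi(0)e^{\ell(z)+A(g)/2}$, so we may integrate any of the $z_b$ against normal laws and exchange the order of integration. Suppose $v_b=\sigma_1^2$ and $z_b\sim\clN(0,\sigma_1^2-v)$, where $v$ is 0 or $v_0$. Then $g_b-iz_b$ has the law of an $\clN(0,v)$ variable plus an independent rotation-invariant complex variable, and the latter can be dropped by the mean value property. So integrating against $\Delta_0-\beta\gamma_{0,v_0}$ is the same as integrating against $\gamma_{z_b,\sigma_1^2}$ and then, in $z_b$, against $\clN(0,\sigma_1^2)-\beta\clN(0,\sigma_1^2-v_0)$. The last measure is nonnegative by the choice of $v_0$, and the second claim follows.
\qed

\noindent
{\bf Lemma 3.}
There is a constant $C=C(a)$ such that, for all large $n$, some stationary c.i.d.\ vector $X_1^n$, with density $q_n$, satisfies:
$$\av{q_n^2}\leq C,\qquad|\EE(X_{m+1}|X_1^m)|\leq\frac C{\sqrt n}\ \ (0\leq m<n),\qquad\EE(X_1X_2X_3)\geq\frac an.$$

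\noindent
{\sc Proof.}
We use $N$ blocks of length $B=\lceil n/(N-2)\rceil$. Four more constants $K,\eta,T,T'$ will be chosen, in this order and independently of $n$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on all the constants. They are uniform over strings $x$, and over $\theta$ in bounded subsets of $\mathbb C$.

For a complex measure $\zeta$ and $T\geq1$, define $\|\zeta\|=\int e^{\omega^2/(2\sigma_2^2)}d|\zeta|$ and,
$$\zeta^T=\zeta|_{[-T,T]}+\Delta_0\int_{|\omega|>T}(1-\omega)\,d\zeta+\Delta_1\int_{|\omega|>T}\omega\,d\zeta.$$
This truncation is linear, and it preserves mass and first moment. Over the admissible $\zeta$ with $|z|\leq K+1$, the norms $\|\zeta\|$ are bounded, and $\|\zeta^T-\zeta\|\to0$ uniformly as $T\to\infty$.

\medskip
\noindent
{\em Step 1: One block.}
For $x\in\{-1,1\}^B$ and $\theta\in\mathbb C$, set $x_0=1$, $\vartheta_0=\theta$, and,
\begin{gather*}
\vartheta_j=\vartheta_{j-1}+\frac{\sigma x_{j-1}}{\sqrt B}\Big(x_j-\frac{\vartheta_{j-1}}{\sqrt B}\Big),\qquad v_j=v_0+\frac{\sigma^2j}B,\\
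L_j(\theta)=\prod_{l=1}^j\Big(1+\frac{x_l\vartheta_{l-1}}{\sqrt B}\Big),\qquad\Lambda_j(\theta)=\prod_{l=j+1}^B\Big(1+\frac{x_l\theta}{\sqrt B}\Big).
\end{gather*}
The two weights $(1+x_j\vartheta_{j-1}/\sqrt B)/2$, $x_j=\pm1$, sum to 1. Under them $x_j$ has mean $\vartheta_{j-1}/\sqrt B$, and $\vartheta_j-\vartheta_{j-1}$ has mean 0 and second moment $\sigma^2(1-\vartheta_{j-1}^2/B)/B$.

We have $\vartheta_j=z_j+c_j\theta$, where $z_j$ is real and does not depend on $\theta$, and $c_j=\prod_{0\leq l<j}(1-\sigma x_l/B)$. Let $\tau$ be the first $j$ at which one of,
\begin{equation}\label{eq:three}
|z_j|,\qquad\frac1{\sqrt B}\Big|\sum_{l=1}^jx_l\Big|,\qquad\frac1{\sqrt B}\Big|\sum_{l=1}^jx_lz_{l-1}\Big|,
\end{equation}
exceeds $K$, with $\tau=B$ if there is none. For $j\leq\tau$ and large $B$, all three are at most $K+1$, and $\sqrt B\,|c_j-1|$ is bounded in terms of $K$. Hence $\vartheta_j=\theta+z_j+O(B^{-1/2})$ and $\sum_{l\leq j}x_l\vartheta_{l-1}=O(\sqrt B)$. Expanding the logarithm to second order and using $x_l^2=1$, we get, for $j\leq\tau$,
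\begin{equation}\label{eq:L}
L_j(\theta)=\exp\Big\{c+u\theta-\frac{j\theta^2}{2B}+o(1)\Big\},\qquad
\Lambda_j(\theta)=\exp\Big\{\frac{\theta}{\sqrt B}\sum_{l>j}x_l-\frac{(B-j)\theta^2}{2B}+o(1)\Big\}.
\end{equation}
Here $c$ and $u$ are real, do not depend on $\theta$, and are bounded in terms of $K$ alone.

Define linear operators on continuous functions $F:\mathbb C\to\mathbb C$ by,
\begin{align*}
\clA_xF(\theta)&=L_\tau(\theta)\int\Lambda_\tau(\theta+i\omega)F(\theta+i\omega)\,\gamma^T_{\vartheta_\tau-\theta,v_\tau}(d\omega),\qquad\bar\clA=\av{\clA_x},\\
\clB_xF&=\beta\clA_xF+\Lambda_0\cdot(F-\beta\bar\clA F).
\end{align*}
Since $\av{\Lambda_0}=1$, the average $\av{\clB_x}$ is exactly the identity.

As $\tau$ is a stopping time, $\bar\clA F(\theta)=\int F(\theta+i\omega)\bar\gamma_\theta(d\omega)$, where $\bar\gamma_\theta=\av{L_\tau(\theta)\gamma^T_{\vartheta_\tau-\theta,v_\tau}}$. We claim that,
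\begin{equation}\label{eq:gbar}
\|\bar\gamma_\theta-\gamma^T_{0,v_0}\|=O(B^{-1/2}).
\end{equation}
Indeed, $\gamma^T_{z,v}$ is smooth in $(z,v)$, holomorphic in $z$, and annihilated by $\partial_v+\frac12\partial_z^2$, while $L_j$ is bounded for $j\leq\tau$. So for $j<\tau$, Taylor's formula and the moments above show that the average over $x_{j+1}$ of $L_{j+1}\gamma^T_{\vartheta_{j+1}-\theta,v_{j+1}}$ differs from $L_j\gamma^T_{\vartheta_j-\theta,v_j}$ by $O(B^{-3/2})$ in norm. Summing over $j$ gives \eqref{eq:gbar}.

\medskip
\noindent
{\em Step 2: A signed law.}
For a string $y$ made up of $N$ blocks $x^{(1)},\ldots,x^{(N)}$, let,
$$f(y)={\rm Re}\int_{-T'}^{T'}\big(\clB_{x^{(1)}}\cdots\clB_{x^{(N)}}1\big)(\theta)\,d\rho(\theta).$$
Because $\av{\clB_x}$ is the identity, $\av f=\rho([-T',T'])$, and $f$ is {\em block stationary}: Its marginals on the first $N-1$ and on the last $N-1$ blocks agree.

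We check that $f$ also satisfies the linear equations defining the c.i.d.\ property. Let $\iota(\theta)=\theta/\sqrt B$, and let $\av\cdot_m$ denote the average over $x_{m+1},\ldots,x_B$. For affine $F$, backward induction from $m=\tau$ gives $\av{\clA_xF}_m=L_mF(\vartheta_m)$ whenever $m\leq\tau$. Therefore,
$$\av{x_{m+1}\clA_x1}_m=\av{\clA_x\iota}_m,\qquad0\leq m<B.$$
For $m<\tau$ both sides equal $L_m\vartheta_m/\sqrt B$, and for $m\geq\tau$ the identity is immediate from the form of $\Lambda_\tau$. Moreover, $\bar\clA$ fixes affine functions, so on these the second summand of $\clB_x$ is multiplication by $(1-\beta)\Lambda_0$. The identity thus holds for $\clB_x$ as well, and further averaging gives,
$$\av{x_l\clB_x1}_m=\av{\clB_x\iota}_m\quad(m<l\leq B),\qquad\av{x_l\clB_x1}=\iota.$$
So if $y_lf(y)$ is averaged over all coordinates after a given one, the result is the same for every later $l$, whether or not $l$ is in the same block. This is the c.i.d.\ property.

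\medskip
\noindent
{\em Step 3: The negative part.}
Put $U=B^{-1/2}\sum_{l=1}^{NB}y_l$ and $e_\theta=\exp\{\theta U-N\theta^2/2\}$. Expand $f$ into $2^N$ terms, by choosing one of the two summands of $\clB_x$ in each block. In a given term, let $t_b=b-1+\tau(x^{(b)})/B$ if the first summand is chosen in block $b$, and $t_b=b$ otherwise.

The term is an integral over $|\theta|\leq T'$ and $\omega\in[-T,T]^N$. By \eqref{eq:L}, its integrand is $(1+o(1))e^{c}\Phi(\theta,\omega)$, with $\Phi$ as in Lemma~2 and $c$ real. Both $|c|$ and $|U-\sum_bu_b|$ are at most a constant $C_1=C_1(N,K)$. Consequently, for all real $\theta$ and all $\omega\in[-T,T]^N$,
$$e^c\Phi(\theta,0)\leq e^{C_1(1+|\theta|)}e_\theta,\qquad|\Phi(\theta,\omega)|\leq e^{N^3T^2/2}\,\Phi(\theta,0).$$
By \eqref{eq:gbar} and $\vartheta_\tau-\theta=z_\tau+o(1)$, the measure that integrates $\omega_b$ is within $o(1)$ in norm of $\zeta_b^T$. Here $\zeta_b$ is admissible, has $|z|\leq K+1$, and does not depend on $(\theta,\omega)$.

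Write $d\tilde\rho=e^{C_1(1+|\theta|)}d\rho$, a finite measure, and make three changes in turn:
\begin{enumerate}
\item Remove the $o(1)$ errors. This changes the term by at most $o(1)\int e_\theta\,d\tilde\rho$.
\item Extend the integral over $\theta$ to $\RL$. The change is at most $C_2\int_{|\theta|>T'}e_\theta\,d\tilde\rho$, where $C_2$ does not depend on $T'$.
\item Integrate over $\theta$ first, and then replace each $\zeta_b^T$ by $\zeta_b$. By the first part of Lemma~2, the change is at most $\epsilon_T\int e_\theta\,d\tilde\rho$, where $\epsilon_T\to0$ as $T\to\infty$.
\end{enumerate}
What remains is nonnegative, by the second part of Lemma~2. So given $\eta>0$, we can choose $T$ and then $T'$ so that $\rho([-T',T'])\geq1-\eta$ and, for all large $n$, $f\geq-\int e_\theta\,d\lambda_0$. Here $\lambda_0$ is a positive measure of mass at most $\eta$ that does not depend on $n$.

We can arrange for this measure to have compact support. The bounds above also give $|f|=O(e^{T'|U|})$, so $|f|\leq\eta(e_{T'+1}+e_{-T'-1})$ once $|U|$ exceeds some constant $U_0$. For $|U|\leq U_0$ we have $e_\theta\leq e^{U_0^2/(2N)}$, so the part of $\int e_\theta\,d\lambda_0$ outside a large enough bounded interval is at most $\eta=\eta e_0$. Let $\lambda$ be the restriction of $\lambda_0$ to that interval, plus $\eta(\Delta_0+\Delta_{T'+1}+\Delta_{-T'-1})$. Its mass is at most $4\eta$, and $f\geq-\int e_\theta\,d\lambda$ for all $y$. The unnormalised i.i.d.\ mixture,
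$$g(y)=\int\prod_{l=1}^{NB}\Big(1+\frac{y_l\theta}{\sqrt B}\Big)d\lambda(\theta)=(1+o(1))\int e_\theta\,d\lambda,$$
therefore satisfies, for a constant $C_3$ and all large $n$,
\begin{equation}\label{eq:sandwich}
g\leq f+3g\leq C_3\,g.
\end{equation}

\noindent
{\em Step 4: The random vector.}
Let $Y_1^{NB}$ have density proportional to $f+3g$. The normalising constant lies in $[1-\eta,1+12\eta]$. This vector is c.i.d.\ and block stationary. Let $J$ be independent of it and uniform on $\{0,\ldots,B-1\}$, and put $X_1^n=Y_{J+1}^{J+n}$. Then $X_1^n$ is c.i.d., and it is stationary because $Y_1^{n-1}$ and $Y_{B+1}^{B+n-1}$ have the same law.

Since $\lambda$ has compact support, $\av{g^2}=O(1)$, and so $\av{q_n^2}=O(1)$ by \eqref{eq:sandwich} and Jensen's inequality. For $m\leq(N-1)B$, the c.i.d.\ property shows that $\EE(Y_{m+1}|Y_1^m)$ is the conditional mean of the average of the next $B$ symbols. By \eqref{eq:sandwich}, their conditional law is at most $C_3$ times a mixture of i.i.d.\ laws with means $O(B^{-1/2})$. Hence,
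\begin{equation}\label{eq:pred}
\EE(Y_{m+1}|Y_1^m)=O(B^{-1/2}),\qquad m\leq(N-1)B,
\end{equation}
and the second claim of the lemma follows.

\medskip
\noindent
{\em Step 5: The third moment.}
Let $V_j=\sum_{l=1}^jx_{l-1}x_l$, evaluated on the first block $x=Y_1^B$. By the c.i.d.\ property, and \eqref{eq:pred} for the two end terms,
$$B\,\EE(X_1X_2X_3)=\sum_{j=2}^{B+1}\EE(Y_{j-1}Y_jY_{j+1})=\EE(V_BY_{B+1})+o(1).$$
Up to normalisation, $f$ contributes ${\rm Re}\int_{-T'}^{T'}\av{V_B\,\clB_x\iota}\,d\rho$ to the last expectation. Under product weights with mean $O(B^{-1/2})$, a sum of at most $B$ consecutive products $x_{l-1}x_l$ has mean $O(1)$, while $\iota=O(B^{-1/2})$. So the contributions of $g$, of the second summand of $\clB_x$, and of $V_B-V_\tau$ in the first summand, are all $o(1)$. We are left with,
$$\frac\beta{\sqrt B}\int_{-T'}^{T'}\EE_\theta(V_\tau\vartheta_\tau)\,d\rho(\theta),$$
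where $\EE_\theta$ refers to the density $L_\tau(\theta)$. This is a probability density for real $|\theta|\leq T'$ and large $B$, and under it $\vartheta_{j\wedge\tau}$ is a martingale.

Summing the recursion for $\vartheta_j$ gives $\sigma V_\tau/\sqrt B=\vartheta_\tau-\theta+(\sigma/B)\sum_{0\leq l<\tau}x_l\vartheta_l$. The last sum is $O(\sqrt B)$, since $\vartheta_l-\vartheta_{l-1}=O(B^{-1/2})$ and $\sum_{1\leq l<\tau}x_l\vartheta_{l-1}=O(\sqrt B)$. Thus,
$$B^{-1/2}\,\EE_\theta(V_\tau\vartheta_\tau)=\sigma^{-1}\EE_\theta(\vartheta_\tau-\theta)^2+o(1)=\sigma\,\EE_\theta(\tau/B)+o(1).$$

Finally, $\EE_\theta(\vartheta_{j\wedge\tau}-\theta)^2\leq\sigma^2<1$, so $\EE_\theta z_{j\wedge\tau}^2\leq1$ for large $B$. Split each $x_l$ into its conditional mean $\vartheta_{l-1}/\sqrt B$ and a martingale difference. This shows that at time $\tau$ the three quantities in \eqref{eq:three} have means at most $1$, $2+|\theta|$ and $2+|\theta|$. By Markov's inequality, $\PP_\theta(\tau<B)\leq(5+2|\theta|)/K$. Since $n/B\to N-2$,
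$$\liminf_{n\to\infty}n\,\EE(X_1X_2X_3)\geq\beta\sigma(N-2)\,\frac{1-\eta-(5+2R)/K}{1+12\eta}.$$
This exceeds $a$ if $K$ is chosen large and $\eta$ small.
\qed

We can now finish the proof of Theorem~2. Take the vector of Lemma~3. For large $n$ its predictive probabilities lie in $[1/3,2/3]$, and hence in $[\delta,1-\delta]$. Let $\bar Q_k$ be the average of $Q_k$ over all permutations of the coordinates, and let $q,\bar q$ be the densities of $Q_k,\bar Q_k$. For every exchangeable law $M$,
$$D(Q_k\|M)=D(Q_k\|\bar Q_k)+D(\bar Q_k\|M)\geq D(Q_k\|\bar Q_k).$$
We distinguish $Q_k$ from $\bar Q_k$ using $Z=\sum_{2\leq j<l\leq k}x_{j-1}x_jx_l$, a sum of $\binom{k-1}2$ orthonormal monomials.

For $l>j+d$, the moment $\EE(X_jX_{j+d}X_l)$ depends only on $d\geq1$; call it $m_d$. It occurs $\binom{n-d}2$ times among the Walsh coefficients of $q_n$, so $\sum_{d\leq k}m_d^2=O(n^{-2})$ by Bessel's inequality. At most a fraction $3/k$ of the triples in $\{1,\ldots,k\}$ have a given value of $d$. Therefore the common third moment under $\bar Q_k$ has modulus at most $(3/k)\sum_{d\leq k}|m_d|=O(1/(n\sqrt k))$. As $m_1\geq a/n$ and $k\to\infty$,
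$$\av{(q-\bar q)Z}\geq\binom{k-1}2\frac{a-o(1)}n.$$

Bessel's inequality, applied to $\lfloor n/k\rfloor$ disjoint windows, also gives $\av{(\bar q-1)^2}\leq\av{(q-1)^2}=O(k/n)$. Since $Z$ has degree three, Bonami's inequality~\cite{bonami} gives $\av{Z^4}\leq9^3\av{Z^2}^2$. Hence $\av{\max\{q,\bar q\}Z^2}=(1+o(1))\binom{k-1}2$. By the elementary bound $u\log(u/v)-u+v\geq(u-v)^2/(2\max\{u,v\})$ and Cauchy--Schwarz,
$$D(Q_k\|\bar Q_k)\geq\frac{\av{(q-\bar q)Z}^2}{2\av{\max\{q,\bar q\}Z^2}}\geq\Big(\frac{a^2}4-o(1)\Big)\frac{k^2}{n^2}.$$
Since $a<\pi$ was arbitrary, the proof is complete.
\qed

\noindent
{\bf Remarks. }
The condition $k\delta\to\infty$ enters the upper bound only through \eqref{eq:var} and \eqref{eq:psi}, and we have not been able to remove it. With no restriction on the predictive probabilities, the arguments above give, for $k\to\infty$ and $k=o(n)$,
$$\frac{\pi^2}4-o(1)\leq\frac{n^2}{k^2}\,\clD_0(n,k)\leq15\log2+o(1).$$
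The lower bound is that of Section~4. For the upper bound, take $a=\lfloor n/10\rfloor$ in the first part of Lemma~1, and average \eqref{eq:cond} over $3a-1\leq m\leq n-2a-k+1$.

Theorem~1 also contains the binary case of the theorems of Kallenberg and de Finetti. Apply it to the initial segments of an infinite stationary c.i.d.\ sequence, and let $\mu$ be a weak limit point of the resulting mixing measures. They do not depend on $k$, and $P_p^k(x)$ is continuous in $p$, so \eqref{eq:main} and Pinsker's inequality give $Q_k=M_{k,\mu}$ for every $k$.

\end{document}
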